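# Convex Quadratic Models of Convex Functions on the Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Euclidean space, the second-order Taylor polynomial of a convex function is convex. We prove a counterpart of this fact on the hyperbolic space of dimension $n\ge 2$: a geodesically convex function of class $C^3$ agrees to second order, at any given point, with an explicit non-homogeneous quadratic function that is convex on the whole space. This fails for homogeneous quadratic functions, and it fails for convex functions of class $C^2$. The proof determines all gradients and Hessians that a $C^3$ convex function can have at a point. For $C^4$ functions, we give estimates independent of the dimension. Finally, we classify the finite-dimensional isometry-invariant function spaces containing the constants that provide such convex models. The quadratic functions form the unique one of least dimension.

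**Keywords** Hyperbolic space · Convex function · Non-homogeneous quadratic function · Taylor model · Newton decrement

## 1 Introduction

The hyperbolic space is the simplest setting in which to study how negative curvature changes convex analysis. Some of the changes concern the most elementary tools. There are no non-constant affine functions, and the first-order Taylor expansion in normal coordinates is in general not convex, see [5, Sect. 4 and Appendix C]. Second-order methods on manifolds usually build their models on tangent spaces, see for example [1, 4], and these models need not be convex as functions on the manifold.

The hyperboloid model $\mathbb H^n\subset\mathbb R^{n+1}$ has its own quadratic functions, namely the restrictions of $p\mapsto p^\top Ap+b^\top p+c$. Ferreira, Németh and Zhu characterized the convex ones with $b=0$ in [6]. In [7] they studied the general case and showed that the linear term affects convexity and can destroy it. A spherical version of that study is [3].

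These works ask when a given quadratic function is convex. The aim of this paper is to decide whether there are enough convex quadratic functions to play the role they have in the Euclidean space:

*Does every smooth convex function on $\mathbb H^n$ agree to second order, at each point, with a convex quadratic function?*

The answer is affirmative, and the linear term is what makes it so. For $n\ge2$ we prove the following.

- A vector $g$ and a positive semidefinite matrix $H$ are the gradient and the Hessian at a point of a $C^3$ convex function if and only if $\dim\ker H\le 1$ or $g\perp\ker H$. Each such pair is realized by an explicit quadratic function that is convex on all of $\mathbb H^n$ (Theorem 3.1).
- The coefficients of this quadratic function are governed by the squared Newton decrement, computed with the least eigenvalue of $H$ replaced by the second least. For a $C^4$ convex function on $\mathbb H^n$, this quantity is at most eight times any bound on the fourth covariant derivative (Theorem 3.2). A local version gives an error estimate independent of $n$ (Corollary 3.2).
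- A finite-dimensional isometry-invariant space of continuous functions containing the constants provides convex models for all $C^3$ convex functions if and only if the Laplacian has at least two distinct nonzero eigenvalues on it. The same condition decides whether local maxima of its convex members approximate every convex function on compact sets (Theorem 3.3).

The closest earlier result that we know is due to Criscitiello and Boumal [5, Proposition 55]: if the Hessian of a $C^3$ convex function on $\mathbb H^n$ vanishes at a point, then so does its gradient. This is the case $H=0$ of the necessary condition in Theorem 3.1. Our condition comes from the asymmetry of the third covariant derivative, which is familiar in this area, see [10, Sect. 3.1]. The idea of adding a higher-order term to obtain a convex Taylor model is taken from the Euclidean work of Nesterov [11]. Here the added terms must leave the model quadratic, and the Hessian may be singular.

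The paper is organized as follows. Section 1.1 fixes the notation. Section 2 collects the facts about the hyperbolic space that we use. The results are stated and proved in Sect. 3, and Sect. 4 contains some closing comments.

### 1.1 Notation and Basic Results

Throughout the paper, $n\ge2$. We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. A vector $z\in\mathbb R^{n+1}$ is decomposed as $z=(\bar z,z_{n+1})$, with $\bar z\in\mathbb R^n$. For a symmetric matrix $H$ we set $H[w]:=w^\top Hw$.

Let $H\in\mathbb R^{n\times n}$ be positive semidefinite, with eigenvalues $h_1\le\dots\le h_n$ and corresponding orthonormal eigenvectors $e_1,\dots,e_n$. For $g\in\mathbb R^n$, put $g_i:=g^\top e_i$ and

$$
\widetilde H:=H+(h_2-h_1)e_1e_1^\top,\qquad 
\kappa(g,H):=\frac{g_1^2}{h_2}+\sum_{i=2}^n\frac{g_i^2}{h_i},\tag{1}
$$

where $0/0:=0$ and $t/0:=\infty$ for $t>0$. By the Cauchy inequality,

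$$
\kappa(g,H)=\inf\{t\ge0:\ (g^\top w)^2\le t\,\widetilde H[w]\ \text{ for all } w\in\mathbb R^n\}.\tag{2}
$$

In particular, $\kappa(g,H)$ does not depend on the choice of eigenvectors. It is finite if and only if $\dim\ker H\le1$ or $g\perp\ker H$, and in that case $|g|^2\le\kappa(g,H)\|H\|$.

We need the following form of a classical inequality, see [8].

**Lemma 1.1** *Let $R\in(0,\infty]$ and $\Lambda>0$. Let $\phi:(-R,R)\to[0,\infty)$ be of class $C^2$, with $\phi''\le\Lambda$ and $2\phi(0)\le\Lambda R^2$. Then $\phi'(0)^2\le2\Lambda\phi(0)$.*

*Proof* If $\phi(0)=0$, then $\phi'(0)=0$. Otherwise, take $t=\pm\sqrt{2\phi(0)/\Lambda}$ in the inequality $\phi(0)+t\phi'(0)+\Lambda t^2/2\ge0$, which holds for all real $t$ with $|t|\le R$. □

## 2 Basic Results About the Hyperbolic Space

We refer to [4, 12, 14] for the standard facts in this section. Let $J:=\operatorname{diag}(1,\dots,1,-1)$, $\langle x,y\rangle:=x^\top Jy$ and

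$$
\mathbb H^n:=\{p\in\mathbb R^{n+1}:\langle p,p\rangle=-1,\ p_{n+1}>0\},\qquad T_p\mathbb H^n:=\{v:\langle p,v\rangle=0\}.
$$

The geodesic through $p$ with unit velocity $v$ is $\gamma(t)=p\cosh t+v\sinh t$. It satisfies $\gamma''=\gamma$ and $\operatorname{Hess}f(p)(v,v)=(f\circ\gamma)''(0)$. A function is *hyperbolically convex*, or simply *convex*, if it is convex along geodesic segments. Convex functions on $\mathbb H^n$ are continuous. A $C^2$ function is convex if and only if its Hessian is positive semidefinite.

The isometries of $\mathbb H^n$ are linear and act transitively, so we may work at the point $o:=(0,\dots,0,1)$. We identify $T_o\mathbb H^n$ with $\mathbb R^n$. The *jet* of $f$ at $o$ is the triple

$$
(c,g,H):=(f(o),\operatorname{grad}f(o),\operatorname{Hess}f(o)),
$$

and jets at other points are defined in the same way. We write

$$
r:=d(o,p),\qquad \rho:=p_{n+1}-1=\cosh r-1,\qquad\text{so that}\quad |\bar p|^2=\sinh^2r=\rho^2+2\rho .
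$$

Every point $p$ and unit vector $v\in T_p\mathbb H^n$ can be written as

$$
p=(u\sinh r,\ \cosh r),\qquad v=(w+\tau\rho u,\ \tau\sinh r),\qquad |u|=|w|=1,\quad\tau:=u^\top w.\tag{3}
$$

Here $v$ is the parallel transport of $w$ from $o$ to $p$. The Hessian of a radial function $\Phi(r)$ has the eigenvalues $\Phi''$ and $\Phi'\coth r$, the latter $n-1$ times.

For $f$ of class $C^3$, put $T(\xi;\eta,\zeta):=(\nabla_\xi\operatorname{Hess}f)(\eta,\zeta)$ at $o$. This trilinear form is symmetric in $\eta,\zeta$. The Ricci identity in curvature $-1$ gives

$$
T(w;u,u)-T(u;w,u)=g^\top w\qquad\text{for all orthonormal }u,w\in\mathbb R^n.\tag{4}
$$

The sign can be checked on $f(p)=g^\top\bar p$, for which $\operatorname{Hess}f=f\langle\cdot,\cdot\rangle$.

If $w_t$ is the parallel field with $w_0=w$ along the geodesic with initial velocity $\xi$, then $T(\xi;w,w)$ is the derivative of $\operatorname{Hess}f(w_t,w_t)$ at $t=0$. For $f$ of class $C^4$, the second derivative is denoted by $\nabla^4f(\xi,\xi;w,w)$.

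Next, we describe the invariant function spaces. For $\omega\in\mathbb S^{n-1}$ and $k=0,1,2,\dots$, define

$$
\ell_\omega(p):=p_{n+1}+\omega^\top\bar p,\qquad \mathcal P_k:=\operatorname{span}\{\ell_\omega^k:\omega\in\mathbb S^{n-1}\}.
$$

The vectors $(\omega,1)$ generate the boundary of the Lorentz cone, so each $\mathcal P_k$ is invariant under isometries. We have $\operatorname{Hess}\ell_\omega=\ell_\omega\langle\cdot,\cdot\rangle$ and $|\operatorname{grad}\ell_\omega|=\ell_\omega\le e^r$. It follows that

$$
\Delta\ell_\omega^k=\lambda_k\ell_\omega^k,\quad\text{where }\lambda_k:=k(k+n-1),\qquad\text{and}\qquad\|\operatorname{Hess}\ell_\omega^k\|\le k^2e^{kr}.\tag{5}
$$

The following lemma is a special case of the theory of spherical representations, see [9, Chap. V]. We include a short proof.

**Lemma 2.1** *Every finite-dimensional isometry-invariant space of continuous functions on $\mathbb H^n$ is a direct sum of some of the spaces $\mathcal P_k$. Moreover, $\dim\mathcal P_k$ is strictly increasing in $k$.*

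*Proof* Complexify the space. By Weyl's theorem, it is a sum of irreducible subspaces $W$ for the semisimple group $SO_0(n,1)$.

In the half-space model, consider the connected solvable group of translations and dilations. By Lie's theorem, $W$ contains a common eigenvector of this group. The translations are commutators and the group is transitive, so this eigenvector is a multiple of a complex power of the height. The reciprocal of the height is a multiple of some $\ell_\omega$. Hence $W=\operatorname{span}\{\ell_\omega^s:\omega\in\mathbb S^{n-1}\}$ for some $s\in\mathbb C$.

The dimension of $W$ is the rank of the kernel $(\omega,p)\mapsto\ell_\omega(p)^s$. It therefore equals the dimension of the span $W'$ of the functions $\omega\mapsto(1+\omega^\top y)^s$, $|y|<1$. Being finite-dimensional, $W'$ contains the derivatives at $y=0$, and hence the functions $s(s-1)\cdots(s-j+1)(\omega^\top y)^j$ for all $j$.

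Since $n\ge2$, this forces $s$ to be a nonnegative integer $k$. Then $W'$ is the space of polynomials of degree at most $k$ on $\mathbb S^{n-1}$, whose dimension is strictly increasing in $k$. The sum of distinct spaces $\mathcal P_k$ is direct by (5). □

## 3 Hyperbolically Convex Quadratic Models

A *quadratic function* is a function $p\mapsto p^\top Ap+b^\top p+c$ on $\mathbb H^n$, with $A=A^\top$. It is *homogeneous* if it can be written as $p^\top Ap$. Constants are homogeneous, because $p^\top Jp=-1$. Since $2\rho=|\bar p|^2-\rho^2$, the quadratic functions are exactly the functions $c+Q_{g,H,a,M}$, where

$$
Q_{g,H,a,M}(p):=g^\top\bar p+\tfrac12H[\bar p]+\rho\,a^\top\bar p+M\rho^2,\tag{6}
$$

with $g,a\in\mathbb R^n$, $H=H^\top$ and $M\in\mathbb R$. Counting dimensions, they form the space $\mathcal P_0\oplus\mathcal P_1\oplus\mathcal P_2$, and the homogeneous ones form $\mathcal P_0\oplus\mathcal P_2$.

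The jet of (6) at $o$ is $(0,g,H)$, whatever $a$ and $M$ are. These $n+1$ free parameters are what the linear term adds. Note that $2\rho^2=p^\top p-4p_{n+1}+3$ is the borderline convex function of [7, Proposition 3.8].

Differentiating (6) twice along a geodesic, we obtain, for every unit vector $v\in T_p\mathbb H^n$,

$$
\operatorname{Hess}Q_{g,H,a,M}(p)(v,v)=H[\bar v]+H[\bar p]+(g+a)^\top\bar p+2\rho\,a^\top\bar p+2v_{n+1}a^\top\bar v+2MN,\tag{7}
$$

where $N:=v_{n+1}^2+\rho^2+\rho$.

We first record what can be done without the linear term.

**Proposition 3.1** *There is exactly one homogeneous quadratic function with a given jet $(c,g,H)$ at $o$. It is convex if and only if $2|g^\top u|\le H[u]$ for all unit vectors $u\in\mathbb R^n$.*

*Proof* Let $A=\begin{pmatrix}\bar A&\bar a\\ \bar a^\top&\sigma\end{pmatrix}$. On $\mathbb H^n$ we have $p^\top Ap=\sigma+2p_{n+1}\bar a^\top\bar p+(\bar A+\sigma I)[\bar p]$. Thus the jet is $(\sigma,2\bar a,2(\bar A+\sigma I))$, which proves the first statement.

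By [6, Theorem 5.1], $p^\top Ap$ is convex if and only if $z^\top Az\ge0$ on the boundary of the Lorentz cone. For $z=(u,1)$ with $|u|=1$, this inequality reads $g^\top u+\frac12H[u]\ge0$. □

The next two lemmas provide the building blocks of our models. The first treats gradients in the range of the Hessian.

**Lemma 3.1** *Let $H$ be positive semidefinite and $g=Hy$, with $y\in\mathbb R^n$. If $a=-g$ and $M=\frac12H[y]$, then $Q_{g,H,a,M}$ is convex on $\mathbb H^n$.*

*Proof* With these values, the right-hand side of (7) equals

$$
H[\bar v-v_{n+1}y]+H[\bar p-\rho y]+\rho H[y],
$$

which is nonnegative. □

The second lemma treats a gradient lying in a one-dimensional kernel.

**Lemma 3.2** *Let $e\in\mathbb R^n$ be a unit vector, $P:=I-ee^\top$, $\beta\in\mathbb R$ and $h>0$. If*

$$
g=\beta e,\qquad H=hP,\qquad a=-\frac\beta3e,\qquad M=\frac{|\beta|}3+\frac{\beta^2}{9h},
$$

*then $Q_{g,H,a,M}$ is convex on $\mathbb H^n$.*

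*Proof* The right-hand side of (7) equals $hD+\frac23\beta G+2MN$, where

$$
D:=|P\bar v|^2+|P\bar p|^2,\qquad G:=(1-\rho)e^\top\bar p-v_{n+1}e^\top\bar v .
$$

We claim that

$$
|G|\le\sqrt{2ND}+N.\tag{8}
$$

Substituting (3), we have

$$
G=\sinh r\ e^\top(u-\tau w)-\rho(1+\tau^2)\sinh r\ e^\top u.\tag{9}
$$

The vector $u-\tau w$ is orthogonal to $w$ and has length $\sqrt{1-\tau^2}$. The component of $e$ orthogonal to $w$ has length $\sqrt{1-(e^\top w)^2}=|Pw|$. Moreover, $Pw=P\bar v-\tau\tanh(r/2)P\bar p$, so $|Pw|^2\le(1+\tau^2)D$ by the Cauchy inequality. Therefore,

$$
|e^\top(u-\tau w)|\le\sqrt{(1-\tau^2)(1+\tau^2)D}\le\sqrt D.
$$

Since $\sinh^2r=\rho^2+2\rho\le2N$, the first term in (9) is at most $\sqrt{2ND}$ in absolute value. For the second term, the inequalities $\rho\le\sinh r\le\cosh r$ give

$$
\rho(1+\tau^2)\sinh r\le\rho\cosh r+\tau^2\sinh^2r=N.
$$

This proves (8). Consequently,

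$$
hD+\frac23\beta G+2MN\ \ge\ hD-\frac{2|\beta|}3\sqrt{2ND}+\frac{2\beta^2}{9h}N=\left(\sqrt{hD}-\frac{|\beta|}3\sqrt{\frac{2N}h}\right)^2\ge0.\qquad\square
$$

We can now prove the main result.

**Theorem 3.1** *Let $n\ge2$, $c\in\mathbb R$, $g\in\mathbb R^n$ and $H=H^\top\in\mathbb R^{n\times n}$. The following statements are equivalent:*

(i) *$(c,g,H)$ is the jet at $o$ of a $C^3$ function that is convex in a neighborhood of $o$.*

(ii) *$H$ is positive semidefinite, and $\dim\ker H\le1$ or $g\perp\ker H$.*

(iii) *$(c,g,H)$ is the jet at $o$ of a quadratic function that is convex on $\mathbb H^n$.*

*If they hold, then in item (iii) one can take $c+Q_{g,H,a,M}$, where, in the notation of (1),*

$$
a=-g+\frac23g_1e_1,\qquad M=\frac{11}{18}\,\kappa(g,H)+\frac{|g_1|}3.\tag{10}
$$

*Proof* It is clear that (iii) implies (i).

Assume (i). Then $H$ is positive semidefinite. For $w\in\ker H$ and $\xi\in\mathbb R^n$, the nonnegative $C^1$ function $t\mapsto\operatorname{Hess}f(w_t,w_t)$ vanishes at $0$, so $T(\xi;w,w)=0$. By polarization, $T(\xi;w,u)=0$ for all $u,w\in\ker H$. If $\dim\ker H\ge2$, then each unit vector $w\in\ker H$ is orthogonal to some unit vector $u\in\ker H$, and (4) gives $g^\top w=0$. Hence (ii) holds.

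Assume (ii), so that $\kappa(g,H)<\infty$. Set

$$
g':=g-g_1e_1,\qquad P:=I-e_1e_1^\top,\qquad\kappa_1:=\frac{g_1^2}{h_2},\qquad\kappa_2:=\sum_{i=2}^n\frac{g_i^2}{h_i}.
$$

The function (6) is linear in $(g,H,a,M)$. With the choice (10), this quadruple is the sum of

$$
\Big(g',\ \tfrac9{11}H,\ -g',\ \tfrac{11}{18}\kappa_2\Big),\qquad
\Big(g_1e_1,\ \tfrac2{11}h_2P,\ -\tfrac13g_1e_1,\ \tfrac13|g_1|+\tfrac{11}{18}\kappa_1\Big),\qquad
\Big(0,\ \tfrac2{11}(H-h_2P),\ 0,\ 0\Big).
$$

We check that each of the three defines a convex function.

Since $\kappa_2<\infty$, there is $y$ with $g'=\frac9{11}Hy$, and then $\frac9{11}H[y]=\frac{11}9\kappa_2$. So Lemma 3.1 applies to the first quadruple.

If $g_1\ne0$, then $h_2>0$, and Lemma 3.2 applies to the second quadruple with $h=\frac2{11}h_2$. If $g_1=0$, then Lemma 3.1 applies to it with $y=0$.

Finally, $H-h_2P$ is positive semidefinite, so Lemma 3.1 applies to the third quadruple with $y=0$. Therefore, (iii) holds. □

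Applying an isometry, we obtain the answer to the question in the introduction.

**Corollary 3.1** *Let $n\ge 2$, and let $f$ be convex and of class $C^3$ near $q\in\mathbb H^n$. Then there is a quadratic function, convex on $\mathbb H^n$, with the same value, gradient and Hessian as $f$ at $q$.*

**Example 3.1** Let $f=\frac12d(\cdot,q)^2$, with $\delta:=d(o,q)>0$. Then $|g|=\delta$, and $H$ has the eigenvalue $1$ in the direction of $g$ and the eigenvalue $\delta\coth\delta\ge 1$ in the orthogonal directions. By Proposition 3.1, a convex homogeneous model at $o$ exists if and only if $\delta\le\frac12$.

The Busemann function $\log(p_{n+1}+p_1)$ has $g=(1,0,\dots,0)$ and $H=I-gg^\top$, so it has no convex homogeneous model. Lemma 3.2 gives the convex non-homogeneous model

$$
\tfrac13(4-p_{n+1})p_1+\tfrac12(p_2^2+\dots+p_n^2)+\tfrac49(p_{n+1}-1)^2.
$$

**Remark 3.1** The class $C^3$ cannot be replaced by $C^2$, even if the Hessian is locally Lipschitz. Indeed, all eigenvalues of the Hessian of $|\bar p|^3=\sinh^3r$ are at least $3\sinh r$. Hence

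$$
g^\top\bar p+\tfrac12H[\bar p]+\tfrac13|g|\,|\bar p|^3
$$

is convex for every $g$ and every positive semidefinite $H$. Its jet at $o$ is $(0,g,H)$, which need not satisfy item (ii) of Theorem 3.1.

The coefficient $M$ in (10) may be large when $H$ is nearly singular. The next theorem shows that this happens only if the function being modeled has large derivatives itself.

**Theorem 3.2** *Let $n\ge 2$ and $R\in(0,\infty]$. Let $f$ be convex and of class $C^4$ on the open ball with center $o$ and radius $R$, with jet $(c,g,H)$ at $o$. Suppose that $\Lambda\ge2\|H\|/R^2$ and that $\nabla^4f(\xi,\xi;w,w)\le\Lambda$ on this ball for all unit tangent vectors $\xi,w$. Then*

$$
\kappa(g,H)\le8\Lambda .
$$

*Proof* We may assume that $\Lambda>0$. Applying Lemma 1.1 to $t\mapsto\operatorname{Hess}f(w_t,w_t)$ and using homogeneity, we obtain

$$
|T(\xi;w,w)|\le\sqrt{2\Lambda H[w]}\ |\xi|\,|w|,\qquad\xi,w\in\mathbb R^n.\tag{11}
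$$

Fix a unit vector $w$ and put $m:=\widetilde H[w]$. Choose a unit vector $u\in\operatorname{span}\{e_1,e_2\}$ orthogonal to $w$. Then $H[u]\le h_2\le m$ and $H[w]\le m$. By (11), we have $|T(w;u,u)|\le\sqrt{2\Lambda m}$. By polarization and (11),

$$
4|T(u;w,u)|\le2\sqrt\Lambda\Big(\sqrt{H[u+w]}+\sqrt{H[u-w]}\Big)\le4\sqrt{\Lambda\,(H[u]+H[w])}\le4\sqrt{2\Lambda m}.
$$

Hence (4) gives $(g^\top w)^2\le8\Lambda\widetilde H[w]$, and the result follows from (2). □

The Busemann function in Example 3.1 shows that no such bound holds for the usual squared Newton decrement $\sum_ig_i^2/h_i$.

To state the consequences for our models, let $B$ be the open unit ball with center $o$. For $f\in C^4(B)$, let $\Lambda(f)$ be the larger of $2\|\operatorname{Hess}f(o)\|$ and the supremum of $|\nabla^4f(\xi,\xi;w,w)|$ over $B$ and over unit vectors $\xi,w$.

**Corollary 3.2** *Let $n\ge 2$, and let $f\in C^4(B)$ be convex, with jet $(c,g,H)$ at $o$ and $\Lambda(f)<\infty$. Let $Q:=c+Q_{g,H,a,M}$ be the convex model given by (10). Then the following statements hold:*

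(i) *$|a|\le|g|\le2\Lambda(f)$ and $0\le M\le6\Lambda(f)$.*

(ii) *$|f(p)-Q(p)|\le4\Lambda(f)\,d(o,p)^3$ for all $p\in B$.*

(iii) *$\Lambda(Q)\le C\big(\kappa(g,H)+\|H\|\big)\le9C\Lambda(f)$, where $C$ is an absolute constant, in particular independent of $n$.*

*Proof* Write $\Lambda:=\Lambda(f)$ and $\kappa:=\kappa(g,H)$. We have $\|H\|\le\Lambda/2$, and $\kappa\le8\Lambda$ by Theorem 3.2.

Proof of item (i): We have $|a|\le|g|\le\sqrt{\kappa\|H\|}\le2\Lambda$ and $M\le\frac{44}9\Lambda+\frac23\Lambda\le6\Lambda$.

Proof of item (ii): Let $p$ be as in (3), with $r<1$, and put $\theta:=c+r\,g^\top u+\frac12r^2H[u]$. By (11), we have $|T(u;u,u)|\le\Lambda$. Taylor's formula along the geodesic then gives $|f(p)-\theta|\le\frac5{24}\Lambda r^3$. For $0\le r\le1$,

$$
\sinh r-r\le0.18\,r^3,\qquad\sinh^2r-r^2\le0.39\,r^4,\qquad\rho\le0.55\,r^2.
$$

Using (6) and item (i), we conclude that

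$$
|Q(p)-\theta|\le(0.36+0.10+1.30+1.82)\Lambda r^3.
$$

Adding the two estimates proves the item.

Proof of item (iii): The number $\nabla^4Q(\xi,\xi;w,w)$ at $p$ is linear in $(g,H,a,M)$. It depends only on the restriction of $Q$ to $\mathbb H^n\cap\operatorname{span}\{o,p,\xi,w\}$, which is totally geodesic of dimension at most $3$. This restriction again has the form (6), with coefficients of no larger norm. By compactness of the closed unit ball in dimension at most $3$, we obtain

$$
\Lambda(Q)\le C_0\big(|g|+\|H\|+|a|+M\big)
$$

with an absolute constant $C_0$. It remains to use $|a|\le|g|\le\frac12(\kappa+\|H\|)$ and $M\le\kappa+|g|$. □

Thus, among all convex $C^4$ functions on $B$ with a prescribed jet, a quadratic function minimizes $\Lambda$ up to an absolute factor.

We now ask which other spaces of functions could replace the quadratic functions. Let $\mathbb E$ denote the average over $\omega\in\mathbb S^{n-1}$, and define the radial function $\varphi_k:=\mathbb E\,\ell_\omega^k\in\mathcal P_k$. We use the moments

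$$
\mathbb E\,\omega_i\omega_j=\frac{\delta_{ij}}n,\qquad\mathbb E\,\omega_i\omega_j\omega_l\omega_m=\frac{\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}}{n(n+2)}.
$$

Let $k\ge1$, let $y\in\mathbb R^n$, and let $Y$ be a traceless symmetric matrix. The binomial formula gives the following expansions at $o$ of three members of $\mathcal P_k$:

$$
\begin{aligned}
\varphi_k&=1+\frac{\lambda_k}{2n}|\bar p|^2+O(r^4),\\
\mathbb E\big(Y[\omega]\,\ell_\omega^k\big)&=\frac{k(k-1)}{n(n+2)}Y[\bar p]+O(r^4),\\
\frac nk\,\mathbb E\big(y^\top\omega\ \ell_\omega^k\big)&=\big(1+c_k|\bar p|^2\big)\,y^\top\bar p+O(r^5),\qquad c_k:=\frac{(k-1)(k+n)}{2(n+2)}.
\end{aligned}\tag{12}
$$

The next lemma shows the difference between one positive degree and two.

**Lemma 3.3** *The following statements hold:*

(i) *For each $k\ge1$ there is $\delta>0$ such that $\Delta f\ge\delta\,|\operatorname{grad}f|$ on $\mathbb H^n$ for every convex $f\in\mathcal P_0\oplus\mathcal P_k$.*

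(ii) *Let $1\le j<k$ and $\Phi:=\varphi_k/\lambda_k-\varphi_j/\lambda_j$. Then $\Phi=\Phi(o)+O(r^4)$ at $o$, and there is $\delta>0$ such that all eigenvalues of $\operatorname{Hess}\Phi$ are at least $\delta\min\{r^2,1\}e^{kr}$.*

*Proof* Proof of item (i): Write $f=c+F$ with $F\in\mathcal P_k$. Then $\lambda_kF=\Delta f\ge0$. The average of $F$ over the rotations about $o$ is $F(o)\varphi_k$, because this holds for each $\ell_\omega^k$. Hence a nonnegative $F\in\mathcal P_k$ with $F(o)=0$ vanishes identically.

The nonnegative members of a unit sphere in $\mathcal P_k$ form a compact set. So there is a constant $C$ such that $|\operatorname{grad}F(o)|\le CF(o)$ for all nonnegative $F\in\mathcal P_k$. This proves the inequality at $o$, and by invariance at every point.

Proof of item (ii): By Jensen's inequality, $\varphi_j\ge\cosh^jr\ge1$ and $\varphi_k\ge\varphi_j^{k/j}\ge\varphi_j$. Put $U:=\Delta\Phi=\varphi_k-\varphi_j$. Then $U(0)=0$ and

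$$
(U'\sinh^{n-1}r)'=(\lambda_k\varphi_k-\lambda_j\varphi_j)\sinh^{n-1}r>0\qquad\text{for }r>0.
$$

So $U$ is positive and strictly increasing for $r>0$. Consequently,

$$
0<\Phi'(r)=\frac1{\sinh^{n-1}r}\int_0^rU(t)\sinh^{n-1}t\,dt<\frac{U(r)\tanh r}{n-1},
$$

where we used $\sinh t\le\tanh r\cosh t$ for $0\le t\le r$. It follows that $\Phi''=U-(n-1)\Phi'\coth r>0$. Hence both eigenvalues $\Phi''$ and $\Phi'\coth r$ are positive for $r>0$.

The function $\Phi$ is a Laurent polynomial in $e^r$. By (12) and the integral above,

$$
\Phi'(r)=\frac{\lambda_k-\lambda_j}{2n(n+2)}r^3+O(r^5).
$$

Thus $\Phi=\Phi(o)+O(r^4)$, and both eigenvalues are asymptotic to positive multiples of $r^2$ as $r\to0$. The leading term of $\Phi$ is a positive multiple of $e^{kr}$, so both are asymptotic to positive multiples of $e^{kr}$ as $r\to\infty$. The bound follows by continuity. □

Given a space $\mathcal V$ of functions on $\mathbb H^n$, we call a function on an open set a *$\mathcal V$-spline* if, near each point, it is the maximum of finitely many convex members of $\mathcal V$. Such a function is convex along every geodesic segment in its domain. These functions are the analogues of the convex piecewise affine functions of the Euclidean space.

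**Theorem 3.3** *Let $n\ge2$, and let $\mathcal V$ be a finite-dimensional isometry-invariant space of continuous functions on $\mathbb H^n$ that contains the constants. The following statements are equivalent:*

(i) *Every function that is convex and of class $C^3$ near a point has the same jet at that point as some convex member of $\mathcal V$.*

(ii) *For every convex $f:\mathbb H^n\to\mathbb R$, every compact set $K$ and every $\varepsilon>0$, there is a $\mathcal V$-spline $s$ on a neighborhood of $K$ with $|f-s|\le\varepsilon$ on $K$.*

(iii) *$\mathcal V\supset\mathcal P_j\oplus\mathcal P_k$ for some $1\le j<k$. Equivalently, $\Delta$ has at least two distinct nonzero eigenvalues on $\mathcal V$.*

*Proof* The two forms of (iii) are equivalent by Lemma 2.1 and (5).

First we prove that (iii) implies (i). By Corollary 3.1 and invariance, it suffices to match the jet at $o$ of a convex quadratic function $Q$. By (6),

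$$
Q=c+g^\top\bar p+\tfrac12H[\bar p]+\tfrac12|\bar p|^2a^\top\bar p+O(r^4).
$$

Since $k\ge2$, the even terms are matched by a constant and the first two functions in (12). Since $c_j\ne c_k$, there are $y,y'$ with $y+y'=g$ and $c_jy+c_ky'=a/2$. So the odd terms are matched by the third function in (12), taken in the degrees $j$ and $k$. We obtain $F\in\mathcal P_0\oplus\mathcal P_j\oplus\mathcal P_k$ with $F-Q=O(r^4)$.

As $Q$ is convex, the eigenvalues of $\operatorname{Hess}F$ are at least $-Cr^2$ near $o$, for some $C$. Together with (5), this shows that they are at least $-C'\min\{r^2,1\}e^{kr}$ everywhere, for some $C'$. By item (ii) of Lemma 3.3, the function $F+t(\Phi-\Phi(o))\in\mathcal V$ is convex for large $t$, and it has the same jet as $Q$.

Next we prove that (i) implies (ii), using the gluing argument of Richberg [13]; see also [2] for convex functions. Averaging $f$ against a smooth probability density on the isometry group, with small support near the identity, gives a smooth convex function close to $f$ on $K$. Adding a small positive multiple of $p_{n+1}$, we may therefore assume that $f$ is smooth with positive definite Hessian.

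Let $z\in K$. By Theorem 3.1 and (i), there is a convex $F_z\in\mathcal V$ whose jet at $z$ is $(f(z),\operatorname{grad}f(z),\frac12\operatorname{Hess}f(z))$. Then $F_z<f$ on $\overline{B_z}\setminus\{z\}$ for some open ball $B_z$ with center $z$. Choose $\delta_z\in(0,\varepsilon]$ such that $F_z+\delta_z<f$ on $\partial B_z$.

The open sets $\{p\in B_z:F_z(p)+\delta_z>f(p)\}$ cover $K$. Take a finite subcover, indexed by $Z\subset K$, and let $\Omega$ be its union. Define

$$
s(p):=\max\{F_z(p)+\delta_z:\ z\in Z,\ p\in B_z\},\qquad p\in\Omega.
$$

Then $f<s\le f+\varepsilon$ on $\Omega$. If $p\in\Omega\cap\partial B_z$, then $F_z+\delta_z<f<s$ near $p$, so this index does not affect the maximum there. Hence $s$ is a $\mathcal V$-spline, and (ii) holds.

Finally, we prove that (ii) implies (iii). If (iii) fails, then Lemma 2.1 gives $\mathcal V\subset\mathcal P_0\oplus\mathcal P_k$ for some $k\ge1$. Take $\delta$ from item (i) of Lemma 3.3, and let $0<\eta<\delta/(2n)$. By Theorem 3.1, there is a convex quadratic function $Q$ with $|g|=1$ and $H=\eta I$ at $o$. Put $\psi:=Q+\eta\rho$.

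By (ii), there are $\mathcal V$-splines $s_m$ converging to $Q$ uniformly on $\overline B$. The function $\psi-Q$ has its unique minimum at $o$, so minimizers $z_m$ of $\psi-s_m$ on $\overline B$ converge to $o$. Choose a convex $F_m\in\mathcal V$ with $F_m\le s_m$ near $z_m$ and equality at $z_m$. For large $m$, the point $z_m$ is a local minimizer of $\psi-F_m$. Hence

$$
\Delta\psi(z_m)\ge\Delta F_m(z_m)\ge\delta\,|\operatorname{grad}F_m(z_m)|=\delta\,|\operatorname{grad}\psi(z_m)|.
$$

Letting $m\to\infty$ gives $2n\eta\ge\delta$, which is a contradiction. □

**Corollary 3.3** *Let $n\ge 2$. Among the spaces $\mathcal V$ that satisfy the hypotheses and the equivalent statements of Theorem 3.3, the space of all quadratic functions is the unique one of least dimension. The space of homogeneous quadratic functions satisfies none of the three statements.*

*Proof* These spaces are $\mathcal P_0\oplus\mathcal P_1\oplus\mathcal P_2$ and $\mathcal P_0\oplus\mathcal P_2$, respectively. The result follows from Theorem 3.3 and Lemma 2.1. □

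## 4 Final Remarks

In [7], the linear term is the source of the difficulty in recognizing convex quadratic functions. The results above show that it is also indispensable. With it, the convex quadratic functions reproduce the jet of every $C^3$ convex function, and their local maxima approximate every convex function on compact sets. Without it, both properties fail. We have not tried to optimize the constants in (10), Theorem 3.2 and Corollary 3.2.

The model in Lemma 3.1 uses only the gradient and the Hessian, and it can be rewritten as

$$
\tfrac12H[\bar p+(1-\rho)y]+\big(\rho-\tfrac12\big)H[y].
$$

Hence, if $g\ne0$, it attains its minimum within distance $\operatorname{arcosh}(3/2)$ of $o$, however long the Newton step is. We have not analyzed the method that minimizes these models successively, and its convergence seems worth studying. It would also be interesting to find the smallest invariant spaces with the properties of Theorem 3.3 on other symmetric spaces, such as the positive definite matrices.
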